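# A Sharp Spectral Threshold for Communication-Efficient Distributed Best Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized best subset selection is minimax optimal and has the oracle property whenever the sparse eigenvalues of the design lie between two positive constants. Distributed algorithms for this problem are analyzed under further restrictions on those constants. We show that a restriction of this kind is unavoidable, and we locate the boundary. Let $\theta^*\in\mathbb R^p$ be $s$-sparse, and let the standardized pooled design have sparse eigenvalues of order $ts$ in $[\mu,M]$. For $\mu\le1/2$ and $M\ge\mu+2$, the boundary is $t_*=(M-1)/\{\mu(M-\mu)\}$. A companion formula covers $\mu>1/2$. If $t>t_*$, a two-stage algorithm attains the minimax rate and the oracle property with logarithmically many gradient exchanges. If $t<t_*$, there are Gaussian designs, split over polylogarithmically many machines, on which every protocol needs $ps$ bits up to logarithmic factors. This is essentially the size of the whole data set. The lower bound allows randomization, any number of rounds and unlimited computation, and it uses no complexity assumption.

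## 1 Introduction

### 1.1 Literature review

Distributed methods for sparse regression typically send a few $p$-dimensional vectors per machine. One-shot methods average debiased estimates (Lee et al., 2017). Iterative methods exchange gradients and minimize a surrogate loss (Wang et al., 2017; Jordan et al., 2019). Lan, Lin and Wang (2024) combined the surrogate loss with the splicing algorithm of Zhu et al. (2020). Their two-stage procedure, DBESS, aims at both the minimax rate and the oracle property.

The analysis of DBESS assumes the sparse Riesz condition (SRC) of Zhang and Huang (2008) on every machine. It also assumes an inequality among the spectral constants that forces the design to be nearly orthogonal. Exhaustive search on the pooled data needs only the pooled SRC, with arbitrary constants (Raskutti et al., 2011). This raises a basic question: *for which spectral constants can best subset selection be made communication-efficient?*

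Existing lower bounds do not answer it.

- The communication bounds of Braverman et al. (2016) for sparse regression are at most of order $mp$ for $m$ machines. That is the cost of one gradient exchange.
- Dagan and Shamir (2018) obtain bounds quadratic in $p$, but for the different task of locating one very weak pairwise correlation.
- The restricted isometry bound $\delta_{2s}<1/\sqrt2$ is sharp for $\ell_1$ minimization (Davies and Gribonval, 2009; Cai and Zhang, 2014). This says nothing about other methods.
- Barriers for general algorithms concern running time and are conditional. Zhang et al. (2014) assume $\mathrm{NP}\not\subset\mathrm{P/poly}$. Lin, Mirrokni and Woodruff (2026) assume a small-set expansion hypothesis. They show that the output sparsity of efficient methods must grow almost linearly in the restricted condition number.

### 1.2 Our Contributions

- First, we prove that for $t<t_*$ every protocol needs $ps$ bits, up to logarithms, even to select one percent of the active variables. To our knowledge, no lower bound beyond order $mp$ was known for sparse regression with bounded sparse eigenvalues. The same bound applies to designs with $\delta_{2s}\le0.745$.

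- Second, we give a two-stage algorithm that is minimax optimal and has the oracle property for $t>t_*$. It places no condition on the local designs or on the local sample size. The two results meet whenever $M-\mu\ge\min\{2,4(1-\mu)\}$. For smaller $M$ the lower bound still holds, but we do not prove that it is sharp.

- Third, we develop a method for interactive lower bounds. A protocol that knows a few active variables can cheaply obtain a little information about each of the others. It is therefore not enough to track the total information. We show by a martingale argument that this diffuse information almost never identifies a new variable.

Several ingredients come from earlier work. The hard design contains a negatively spiked sparse covariance, which Kelner et al. (2024) and Buhai et al. (2024) used as evidence of computational hardness for sparse regression. Stopping a learner before its posterior concentrates, and bounding its progress by high moments, follows Raz (2017). Lemma A.4 is a higher-moment relative of the Hellinger argument in Braverman et al. (2016).

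For the upper bound, Lemma 3.1 combines the random sparsification of Oliveira (2016) with the two-sided argument of Cai and Zhang (2014). The algorithm uses restarts (Roulet et al., 2020), conditional gradient steps (Jaggi, 2013) and multi-stage reweighting (Zhang, 2013).

### 1.3 Organization

Section 2 describes the model and the algorithm. Section 3 states the assumptions, the guarantees and the lower bound. Section 4 concludes. The supplementary material contains all proofs.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm and $h_{\mathcal A}$ for the restriction of $h$ to a set $\mathcal A$. The vector $\mathbf 1_{\mathcal A}$ is the indicator of $\mathcal A$, and $\Pi_W$ is the orthogonal projection onto a subspace $W$. We set
$$\|h\|_\Sigma^2=h^\top\Sigma h,\qquad \|h\|_{(s)}=\|h\|+\|h\|_1/\sqrt s,\qquad r_N=\sigma\sqrt{s\log(ep/s)/N}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line and may depend on $\mu,M,t$.

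## 2 Methods

### 2.1 Problem Setup and Algorithm Framework

Machine $k\in\{1,\dots,m\}$ holds $n$ of the $N=mn$ rows of the linear model
$$Y=X\theta^*+\varepsilon,\qquad \mathcal A^*=\operatorname{supp}(\theta^*),\qquad|\mathcal A^*|\le s .$$
Let $\Sigma=X^\top X/N$ and $f(\theta)=\|Y-X\theta\|^2/(2N)$. The oracle estimator $\theta^o$ minimizes $f$ over vectors supported on $\mathcal A^*$.

A *protocol* writes bits on a board that all machines can read. The bits already written determine which machine writes next. The new bit may depend on that machine's data, on the board and on random coins. At the end, machine 1 computes the output from the board and its own data. The cost is the largest possible number of bits written. This model includes every algorithm with a central machine.

Our algorithm maintains an estimate $\theta$ and a radius $R$, and it halves $R$ at each step. For a convex penalty $P$, the routine $\mathrm{Solve}(\theta,R,P)$ approximately minimizes $f+P$ over the ball
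$$\mathcal B=\{v:\|v-\theta\|_{(s)}\le R\}.$$
The constant $\epsilon$ is small. The constants $C_1$ and then $C_2$ are large, and $b_0=C_2\sigma\sqrt{\log p/N}$.

**Algorithm 1 (two-stage distributed selection).** The inputs are $s$, $\sigma$ and a bound $R_0\ge\|\theta^*\|_{(s)}$.

1. Set $\theta=0$ and $R=R_0$.
2. **Stage 1.** While $R\ge C_1r_N$, replace $\theta$ by $\mathrm{Solve}(\theta,R,P)$ with $P(v)=\epsilon R\|v\|_1/\sqrt s$, and halve $R$.
3. Set $R=2C_1r_N$.
4. **Stage 2.** While $R>\sigma/N$, put $\mathcal A=\{j:|\theta_j|>b_0\}$, replace $\theta$ by $\mathrm{Solve}(\theta,R,P)$ with $P(v)=\epsilon^2b_0\|v_{\mathcal A^c}\|_1$, and halve $R$.
5. Output $\hat\theta=\theta$ and $\hat{\mathcal A}=\{j:|\theta_j|>b_0\}$.

### 2.2 Solving Sub-problems with Few Gradient Exchanges

The routine $\mathrm{Solve}$ starts from $\theta_0=\theta$. At step $i=0,\dots,I-1$, the machines send rounded local gradients. Their average $G_i$ is accurate enough that $\|G_i-\nabla f(\theta_i)\|_\infty\le\epsilon^2R/(4\sqrt s)$. Machine 1 then computes
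$$v_i\in\arg\min_{v\in\mathcal B}\{\langle G_i,v\rangle+P(v)\},\qquad \theta_{i+1}=\theta_i+\frac2{i+2}(v_i-\theta_i).$$
This minimization is a convex program and requires no communication.

**Lemma 2.1.** *Suppose that $\|h\|_\Sigma\le C\|h\|_{(s)}$ for all $h$. Then after $I=O(\epsilon^{-2})$ steps, $\theta_I\in\mathcal B$ and*
$$(f+P)(\theta_I)\le\min_{\mathcal B}(f+P)+\epsilon^2R^2 .$$

Each halving of the radius therefore costs a constant number of gradient exchanges.

## 3 Theoretical Properties

### 3.1 Assumptions

Fix constants $0<\mu<1<M$, $t>0$ and $\omega>0$.

**(A1) Gaussian errors.** Given $X$, the error vector satisfies $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$.

**(A2) Pooled SRC.** Every principal submatrix of $\Sigma$ of size at most $\lceil ts\rceil$ has its eigenvalues in $[\mu,M]$.

**(A3) Standardization.** $\max_j|\Sigma_{jj}-1|\le\omega$.

**(A4) Minimum signal.** $\min_{j\in\mathcal A^*}|\theta_j^*|\ge3b_0$.

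Assumption (A2) concerns only the pooled design, so the local Gram matrices may be singular on sparse vectors. The tolerance in (A3) accommodates random designs. Assumption (A4) is used only for the oracle property.

Define
$$\alpha=\min\{1,2(1-\mu)\},\qquad\bar\mu=\min\{\mu,1/2\},\qquad\psi=\bar\mu/\alpha,\qquad t_*=\frac{M-1}{\psi\,(M-\mu)}.\tag{3.1}$$
Thus $\psi=\mu$ for $\mu\le1/2$, and $\psi=1/\{4(1-\mu)\}$ otherwise. For example, $(\mu,M)=(1/2,3)$ gives $t_*=8/5$.

### 3.2 Statistical Guarantees

**Lemma 3.1.** *Let $M-\mu\ge2\alpha$ and $t>t_*$. Assume (A2) and (A3), with $\omega$ sufficiently small and $s$ sufficiently large in terms of $\mu,M,t$. Then for all $h$ and all $|\mathcal A|\le s$,*
$$\|h\|_\Sigma\le C\|h\|_{(s)},\qquad c\|h\|_{(s)}\le\frac{\|h_{\mathcal A^c}\|_1-\|h_{\mathcal A}\|_1}{\sqrt s}+C\|h\|_\Sigma .$$

**Theorem 3.2.** *Assume (A1) and the conditions of Lemma 3.1. Put $\mathcal L=\log\{Np(1+R_0/\sigma)\}$. For every $m$ and $n$, Algorithm 1 can be run with $O(\mathcal L)$ rounds and $O(p\mathcal L^2)$ bits per machine. With probability $1-O(1/p)$,*
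$$\|\hat\theta-\theta^*\|^2\le C\,\frac{\sigma^2s\log(ep/s)}N .$$
*If (A4) also holds, then on the same event $\hat{\mathcal A}=\mathcal A^*$ and $\|\hat\theta-\theta^o\|\le\sigma/N$.*

The first bound is the centralized minimax rate. The second says that $\hat\theta$ agrees with the oracle estimator to an accuracy far below its sampling error.

### 3.3 A Lower Bound for All Protocols

The next theorem is the main result. The parameter $\Upsilon$ may be taken to be a power of $\log p$. We have not optimized the exponent $520$.

**Theorem 3.3.** *Fix $0<\mu<1<M$, $t<t_*$ and $\omega>0$. There is $C_0\ge1$ such that the following holds for all sufficiently large $p$. Suppose that $\Upsilon\ge\log p$ and*
$$C_0\,s\log(ep/s)\le N\le\Upsilon s,\qquad n\le s/\Upsilon^{520},\qquad s\le p/\Upsilon^{520}.$$
*Then there are a random set $\mathcal A^*$ of size $s$ and a covariance matrix $\Sigma^\circ$, determined by $\mathcal A^*$, with the properties below. Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma^\circ)$ given $\mathcal A^*$. Let $\theta^*=\sigma\sqrt{\Upsilon/N}\,\mathbf 1_{\mathcal A^*}$, and let (A1) hold.*

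1. *With probability at least $0.99$, (A2) and (A3) hold, and the sparse eigenvalues of $\Sigma$ of order $2s$ lie between two positive constants.*

2. *Consider any protocol of cost at most $ps/\Upsilon^{520}$. If it outputs a set $U$ with $|U|\le100p/\Upsilon^{520}$, then with probability at least $0.99$,*
$$|U\cap\mathcal A^*|\le s/100 .$$
*If it outputs a vector $\hat\theta$, then with probability at least $0.99$,*
$$\|\hat\theta-\theta^*\|^2\ge0.96\,\|\theta^*\|^2 .$$

By part 1, centralized best subset selection is minimax optimal on these data. By part 2, a protocol with limited communication does hardly better than the zero estimator. The data consist of at most $\Upsilon s(p+1)$ numbers, so the bound is optimal up to a power of $\Upsilon$.

**Corollary 3.4 (Sharp threshold).** *Let $M-\mu\ge2\alpha$, and let $\omega$ be sufficiently small. Put $\Upsilon=\log^2p$. Take $s$ and $N$ as in Theorem 3.3, with $n=\lfloor s/\Upsilon^{520}\rfloor\ge1$, so that $m=(\log p)^{O(1)}$. Let $B^*$ be the least cost of a protocol that selects $\mathcal A^*$ with probability at least $1/2$ on every instance satisfying (A1)–(A4) and $\|\theta^*\|_{(s)}\le p\sigma$. Then*
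$$B^*\le p\,(\log p)^{O(1)}\quad\text{if }t>t_*,\qquad\qquad B^*\ge\frac{ps}{(\log p)^{O(1)}}\quad\text{if }t<t_*.$$
*The same bounds hold for attaining the minimax rate.*

**Corollary 3.5 (Restricted isometry).** *Let $\delta>(7+4\sqrt2)/17=0.7445\ldots$. After rescaling the data, part 2 of Theorem 3.3 holds for designs that satisfy $\delta_{2s}\le\delta$ with probability at least $0.99$.*

Here $\delta_{2s}\le\delta$ means that the sparse eigenvalues of order $2s$ lie in $[1-\delta,1+\delta]$. No communication-efficient method can therefore improve the $\ell_1$ bound $1/\sqrt2=0.7071\ldots$ by more than $0.038$.

**Remark 3.1.** The machines can simulate a streaming algorithm by passing its memory along. On the same instances, the number of passes times the memory is therefore at least $ps/\Upsilon^{O(1)}$. Likewise, a method that sees the data only through gradients of logarithmic precision needs $s/\Upsilon^{O(1)}$ of them.

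**Remark 3.2.** The lower bound takes $n$ slightly smaller than $s$. Some restriction of this kind is necessary. A machine whose own design satisfied the SRC, and whose own signal was strong enough, could run the exhaustive search alone.

## 4 Conclusion

The constants in the sparse Riesz condition decide whether distributed best subset selection can be communication-efficient. On one side of $t_*$, logarithmically many gradient exchanges give the minimax rate and the oracle property. On the other side, the same statistical guarantees can require transmitting essentially all of the data.

Two questions remain. The first is the exact boundary when $M-\mu<2\alpha$. The second is whether the lower bound persists without noise, since our argument loses a power of the signal-to-noise ratio.

## References

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

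Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 75–94.

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory* 60, 122–132.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Davies, M. E. and Gribonval, R. (2009). Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inform. Theory* 55, 2203–2214.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114, 668–681.

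Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Lan, J., Lin, H. and Wang, X. (2024). Minimax and communication-efficient distributed best subset selection with oracle property. arXiv:2408.17276.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18(5), 1–30.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 1175–1194.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 6976–6994.

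Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.

Roulet, V., Boumal, N. and d'Aspremont, A. (2020). Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference* 9, 1–32.

Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. *ICML*.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36, 1567–1594.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* 19, 2277–2293.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *Proc. Natl. Acad. Sci.* 117, 33117–33123.

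---

# Supplementary Material

Both directions use the following identity, which follows from (3.1) and holds for every $a$:
$$\frac{t_*-a}{1-\mu}+\frac{t_*}{M-1}=\frac{1/\psi-a}{1-\mu}.\tag{S.1}$$

## A Proofs of Lemmas

### A.1 Proof of Lemma 2.1

Let $F=f+P$, let $\theta'$ minimize $F$ over $\mathcal B$, and put $\gamma_i=2/(i+2)$. Since $\|v_i-\theta'\|_1\le2R\sqrt s$, the choice of $v_i$ and convexity give
$$\langle\nabla f(\theta_i),v_i-\theta_i\rangle+P(v_i)-P(\theta_i)\le F(\theta')-F(\theta_i)+\epsilon^2R^2/2 .$$
Also $\|v_i-\theta_i\|_\Sigma\le CR$. Hence $e_i=F(\theta_i)-F(\theta')-\epsilon^2R^2/2$ satisfies
$$e_{i+1}\le(1-\gamma_i)e_i+C\gamma_i^2R^2 .$$
Induction gives $e_I\le4CR^2/(I+2)$ for $I\ge1$. ∎

### A.2 Proof of Lemma 3.1

*Step 1: sparsification.* Let $K=\lceil ts\rceil$ and $O=\Sigma-\operatorname{diag}(\Sigma)$. For $K$-sparse $v$,
$$-(1-\mu+\omega)\|v\|^2\le v^\top Ov\le(M-1+\omega)\|v\|^2 .$$
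If $v$ has $K'>K$ nonzero entries, averaging over the $K$-subsets of its support gives the same bounds multiplied by $(K'-1)/(K-1)$.

Take a vector $\phi$ and numbers $q_j\in(0,1]$ on its support with $\sum_jq_j\le K$. Independently for each $j$, let $V_j=\phi_j/q_j$ with probability $q_j$, and let $V_j=0$ otherwise. Then $\mathbb E\,V^\top OV=\phi^\top O\phi$ and $\mathbb EV_j^2=\phi_j^2/q_j$.

The number $K_j$ of nonzero entries of $V$ other than the $j$th is independent of $V_j$. Its mean and variance are at most $K$, so
$$\mathbb E\max\{1,K_j/(K-1)\}\le(K+\sqrt K)/(K-1).$$
Consequently, for any prescribed $\omega'>0$, if $\omega$ is small and $s$ is large,
$$\sum_j\phi_j^2\Big(1-\frac{1-\mu+\omega'}{q_j}\Big)\le\|\phi\|_\Sigma^2\le\sum_j\phi_j^2\Big(1+\frac{M-1+\omega'}{q_j}\Big).\tag{A.1}$$

*Step 2: splitting $h$.* Put $\beta=\bar\mu(t_*-\alpha)/(1-\mu)$. By (S.1) with $a=\alpha$,
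$$1-\beta=\frac{\bar\mu t_*}{M-1}=\frac{\alpha}{M-\mu}\le\frac12 .$$
In particular $t_*>\alpha$. Put $s_*=K/t_*$, and rescale $h$ so that $\|h_{\mathcal A^c}\|_1=s_*$. The case $h_{\mathcal A^c}=0$ follows by continuity. Write $h=\phi^-+\phi^+$ as follows.

- For $j\in\mathcal A$, let $\phi_j^-=h_j$ and $q_j^-=\alpha$.
- For $j\notin\mathcal A$ with $x=|h_j|\le1/t_*$, let $\phi_j^-=\beta h_j$, $q_j^-=(t_*-\alpha)x$ and $q_j^+=t_*x$.
- For $j\notin\mathcal A$ with $x=|h_j|>1/t_*$, let $\phi_j^-=h_j$ and $q_j^-=\min\{1,(t_*-\alpha)x\}$.

Both $\sum_jq_j^-$ and $\sum_jq_j^+$ are at most $K$. Apply the lower bound in (A.1) to $\phi^-$ and the upper bound to $\phi^+$. Apart from the terms in $\omega'$, coordinate $j$ contributes the following amount to the resulting lower bound on $\|\phi^-\|_\Sigma^2-\|\phi^+\|_\Sigma^2$.

- For $j\in\mathcal A$, it contributes $\{1-(1-\mu)/\alpha\}h_j^2=\bar\mu h_j^2$.
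- For $x\le1/t_*$, it contributes $(2\beta-1)x^2-\bar\mu x\ge-\bar\mu x$.
- For $x>1/t_*$ and $q_j^-<1$, it contributes $x(x-\bar\mu/\beta)\ge-\bar\mu x$. Here we use $\beta\ge1/2$ and $1/t_*\ge\bar\mu$.
- For $x>1/t_*$ and $q_j^-=1$, it contributes $\mu x^2$.

The terms in $\omega'$ are at most $C\omega'h_j^2$ in the first case and $C\omega'x$ in the next two. In the last case they are absorbed once $\omega'\le\mu$.

On the other hand, (A.1) gives $\|\phi^+\|_\Sigma^2\le Cs_*$, so
$$\|\phi^-\|_\Sigma^2-\|\phi^+\|_\Sigma^2=\|h\|_\Sigma^2-2h^\top\Sigma\phi^+\le(1+1/\omega')\|h\|_\Sigma^2+C\omega's_* .$$
Therefore
$$(\bar\mu-C\omega')\|h_{\mathcal A}\|^2\le(\bar\mu+C\omega')\|h_{\mathcal A^c}\|_1^2/s_*+(1+1/\omega')\|h\|_\Sigma^2 .$$
Since $s_*\ge(t/t_*)s$, a small $\omega'$ yields a constant $\rho<1$ such that
$$\|h_{\mathcal A}\|\le\rho\|h_{\mathcal A^c}\|_1/\sqrt s+C\|h\|_\Sigma .\tag{A.2}$$

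*Step 3: conclusion.* Applying (A.2) to the $s$ largest entries of $h$ gives $\|h\|\le2\|h\|_1/\sqrt s+C\|h\|_\Sigma$. Applying it to $\mathcal A$ gives
$$\|h_{\mathcal A}\|_1\le\rho\|h_{\mathcal A^c}\|_1+C\sqrt s\,\|h\|_\Sigma .$$
Hence $\|h\|_{(s)}\le C(\|h_{\mathcal A^c}\|_1/\sqrt s+\|h\|_\Sigma)$, and
$$(1-\rho)\|h_{\mathcal A^c}\|_1\le\|h_{\mathcal A^c}\|_1-\|h_{\mathcal A}\|_1+C\sqrt s\,\|h\|_\Sigma .$$
These two bounds prove the second claim. The first claim is (A.1) with $\phi=h$ and $q_j=\min\{1,K|h_j|/\|h\|_1\}$. ∎

### A.3 Lemmas for the Lower Bound

**Lemma A.1 (The design).** *Let $|\mathcal A^*|=s$, $u=\mathbf 1_{\mathcal A^*}/\sqrt s$, $\gamma=(M-1)/t_*$ and $0\le\beta\le1$. Put*
$$\Sigma^\circ=I-\beta uu^\top+\frac\gamma s\mathbf 1\mathbf 1^\top .$$
*The sparse eigenvalues of $\Sigma^\circ$ of order at most $t_*s$ lie in $[\mu,M]$. Those of order $2s$ lie in $[\min\{1/5,\gamma/2\},\,1+2\gamma]$.*

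*Proof.* The upper bounds follow from the Cauchy–Schwarz inequality. For the lower bounds we may take $\beta=1$. Put $x=\langle u,v\rangle$ and $x'=\sum_{j\notin\mathcal A^*}v_j/\sqrt s$. Then
$$v^\top\Sigma^\circ v=\|v\|^2-x^2+\gamma(x+x')^2 .$$

Suppose that $v$ has at most $t_*s$ nonzero entries, of which $as$ lie in $\mathcal A^*$. The case $a=0$ is immediate, so let $a>0$. Then $\|v\|^2\ge x^2/a+x'^2/(t_*-a)$, with $x'=0$ if $a=t_*$. Minimizing over $x'$ and using (S.1),
$$v^\top\Sigma^\circ v-\mu\|v\|^2\ge x^2\Big(\frac{1-\mu}a+\frac{1-\mu}{1/\psi-a}-1\Big)=x^2\Big(\frac{1-\mu}{a(1-a\psi)}-1\Big).$$
This is nonnegative, because $\max_{0\le a\le1}a(1-a\psi)=1-\mu$.

If $v$ is $2s$-sparse, then $x'^2\le2(\|v\|^2-x^2)$. Hence $\|v\|^2\le5(\|v\|^2-x^2)+2(x+x')^2$, which gives the last bound. ∎

For the next lemma, let $Q_0$ be the law of an $n\times(p+1)$ standard Gaussian matrix $Z$. For $w\in\mathbb R^{p+1}$, let $Q_w$ have density
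$$\ell_w(Z)=(1+\|w\|^2/\lambda)^{n/2}\exp\{-\|Zw\|^2/(2\lambda)\}$$
with respect to $Q_0$. Under $Q_w$, the rows are i.i.d. Gaussian with covariance $I-ww^\top/(\lambda+\|w\|^2)$. If $\lambda\le1/5$ and $\|w\|^2\le4$, then $\ell_w\le\lambda^{-n}$.

**Lemma A.2 (One machine).** *Let $\lambda\le1/5$, $1/n\le\eta\le1/144$ and $Q_0(\mathcal R)\ge e^{-2B}$. Let $\pi$ be a probability distribution on finitely many vectors $w$, each satisfying $1/2\le\|w\|^2\le4$ and $Q_w(\mathcal R)\ge e^{79\eta n}Q_0(\mathcal R)$. Then some subspace $W$ of dimension at most $d=\lceil2B/(\eta n)\rceil$ satisfies*
$$\pi(\|\Pi_Ww\|>6\sqrt\eta)\ge\lambda^n .$$

*Proof.* Put $\bar\ell=\mathbb E_\pi\ell_w$. Jensen's inequality on $\mathcal R$ gives
$$\mathbb E_{Q_0}\bar\ell^{\,d}\ge e^{-2B}e^{79\eta nd}\ge e^{78\eta nd}.$$

Under $Q_0$ and given $Z\Pi_W$, the vector $Zw$ is Gaussian with covariance $(\|w\|^2-\|\Pi_Ww\|^2)I$. The conditional expectation of $\ell_w$ is largest when the conditional mean of $Zw$ is zero. Thus
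$$\mathbb E_{Q_0}(\ell_w\mid Z\Pi_W)\le h(w,W):=\Big(\frac{\lambda+\|w\|^2}{\lambda+\|w\|^2-\|\Pi_Ww\|^2}\Big)^{n/2}.$$
We always have $h\le\lambda^{-n}$. If $\|\Pi_Ww\|\le6\sqrt\eta$, then $h\le(1-72\eta)^{-n/2}\le e^{72\eta n}$.

Suppose that the lemma fails. Then $\mathbb E_\pi h(w,W)\le e^{72\eta n}+1\le e^{73\eta n}$ for every $W$ of dimension at most $d$. Draw $w_1,\dots,w_d$ independently from $\pi$, and let $W_i$ be the span of the first $i$ of them. Conditioning from the last factor to the first gives
$$\mathbb E_{Q_0}\prod_{i=1}^d\ell_{w_i}\le\prod_{i=1}^dh(w_i,W_{i-1}).$$
Averaging over $w_d,\dots,w_1$ in turn yields $\mathbb E_{Q_0}\bar\ell^{\,d}\le e^{73\eta nd}$, a contradiction. ∎

Now fix $s$ disjoint groups of $L$ coordinates each. Let $J=(J_1,\dots,J_s)$ pick one coordinate from each group, and put $u=s^{-1/2}\sum_ge_{J_g}$. Given a law $\nu$ of $J$ and a number $\Lambda$, call group $g$ *guessed* if
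$$\nu(J_g\mid J_1,\dots,J_{g-1})>\Lambda/L .$$

**Lemma A.3 (Few guesses give small projections).** *If $\Lambda/L\le\eta$ and $\dim W\le\eta sL/\Lambda$, then*
$$\nu\big(\text{at most }\eta s\text{ groups are guessed and }\|\Pi_Wu\|>4\sqrt\eta\big)\le2\exp\Big(-\frac{\eta^2s}{32\lceil\log_2s\rceil^2}\Big).$$

*Proof.* Let $\xi_g=e_{J_g}$ if $g$ is not guessed, and $\xi_g=0$ otherwise. Put $\bar\xi_g=\mathbb E_\nu(\xi_g\mid J_{<g})$ and $\Delta_g=\xi_g-\bar\xi_g$. These vectors are supported on group $g$. They satisfy $\|\bar\xi_g\|^2\le\Lambda/L\le\eta$ and $\|\Delta_g\|\le2$.

On the event in question, the guessed groups contribute norm at most $\sqrt\eta$ to $u$. So does $s^{-1/2}\sum_g\bar\xi_g$. Therefore
$$4\eta s<\Big\|\Pi_W\sum_g\Delta_g\Big\|^2=\sum_g\|\Pi_W\Delta_g\|^2+2\sum_g\langle q_g,\Delta_g\rangle,$$
where $q_g$ is the restriction of $\Pi_W\sum_{g'<g}\Delta_{g'}$ to group $g$.

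The terms of the first sum lie in $[0,4]$. Their conditional means add up to at most $(\Lambda/L)\dim W\le\eta s$. By the Azuma–Hoeffding inequality, this sum exceeds $2\eta s$ with probability at most $e^{-\eta^2s/8}$.

For the second sum, bisect the groups recursively. This writes the strictly lower block-triangular part of $\Pi_W$ as a sum of $\lceil\log_2s\rceil$ matrices. Each consists of submatrices of $\Pi_W$ in disjoint rows and columns, so each has norm at most one. Hence, for every $J$,
$$\sum_g\|q_g\|^2\le4s\lceil\log_2s\rceil^2 .$$
The vector $q_g$ depends only on $J_{<g}$, and $|\langle q_g,\Delta_g\rangle|\le2\|q_g\|$. So for every $x>0$,
$$\mathbb E_\nu\exp\Big(x\sum_g\langle q_g,\Delta_g\rangle-2x^2\sum_g\|q_g\|^2\Big)\le1 .$$
Take $x=\eta/(16\lceil\log_2s\rceil^2)$. Then $\sum_g\langle q_g,\Delta_g\rangle$ exceeds $\eta s$ with probability at most $\exp\{-\eta^2s/(32\lceil\log_2s\rceil^2)\}$. ∎

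**Lemma A.4 (Many machines).** *Let $\delta(i)\in(-1,\infty)^m$ be a martingale with $\delta(0)=0$, in which at most one coordinate changes at each step. For every bounded stopping time $\tau$,*
$$\mathbb P\Big(\min_{i\le\tau}\prod_{k=1}^m\{1+\delta_k(i)\}<\frac12\Big)\le C\,\mathbb E\|\delta(\tau)\|^8,$$
*where $C$ is an absolute constant.*

*Proof.* The martingales $S(i)=\sum_k\delta_k(i)$ and $\delta(i)$ have the same square function. For a Hilbert-space-valued martingale, the $L^8$ norms of the martingale and of its square function agree within a factor $7$ (Burkholder, 1988). Hence $\mathbb E|S(\tau)|^8\le49^8\,\mathbb E\|\delta(\tau)\|^8$.

If $|S|\le1/4$ and $\|\delta\|\le1/2$, then
$$\sum_k\log(1+\delta_k)\ge S-\|\delta\|^2\ge-1/2>-\log2 .$$
Doob's maximal inequality, applied to $S$ and to $\delta$, completes the proof. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 3.2

By Lemma 3.1, the sparse eigenvalues of $\Sigma$ of order $s$ lie between two positive constants. Gaussian tail bounds and a union bound then show that, with probability $1-O(1/p)$,
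$$\max_{|\mathcal A|\le s}\|\nabla_{\mathcal A}f(\theta^*)\|\le Cr_N,\qquad\|\nabla f(\theta^o)\|_\infty+\|\theta^o-\theta^*\|_\infty\le C\sigma\sqrt{\frac{\log p}N},\qquad\|\varepsilon\|^2\le Np\sigma^2 .$$
We work on this event. The first bound implies $|\langle\nabla f(\theta^*),h\rangle|\le Cr_N\|h\|_{(s)}$ for all $h$. It also implies $\|\theta^o-\theta^*\|_{(s)}\le Cr_N$.

*Stage 1.* Suppose that $\|\theta-\theta^*\|_{(s)}\le R$, and let $h$ be the new iterate minus $\theta^*$. Then $\|h\|_{(s)}\le2R$. Since $R\ge C_1r_N$ with $C_1$ large, Lemma 2.1 gives
$$\frac12\|h\|_\Sigma^2+\epsilon R\,\frac{\|h_{(\mathcal A^*)^c}\|_1-\|h_{\mathcal A^*}\|_1}{\sqrt s}\le3\epsilon^2R^2 .$$
By Lemma 3.1,
$$c\,\epsilon R\|h\|_{(s)}\le3\epsilon^2R^2+C\epsilon R\|h\|_\Sigma-\tfrac12\|h\|_\Sigma^2\le C\epsilon^2R^2 .$$
Thus $\|h\|_{(s)}\le R/2$ for small $\epsilon$. Stage 1 therefore ends within $C_1r_N$ of $\theta^*$. The steps of Stage 2 have total length at most $4C_1r_N$, which proves the error bound.

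*Stage 2.* Assume (A4). For large $C_2$, throughout Stage 2,
$$\min_{j\in\mathcal A^*}|\theta^o_j|\ge2b_0,\qquad\|\nabla f(\theta^o)\|_\infty\le\epsilon^2b_0/2,\qquad R\le\epsilon b_0\sqrt s .$$
Initially $\|\theta-\theta^o\|_{(s)}\le R$. Suppose that this holds at the current step, and let $h$ be the new iterate minus $\theta^o$.

Each index in $\mathcal A\triangle\mathcal A^*$ has $|\theta_j-\theta_j^o|\ge b_0$. Hence $|\mathcal A\triangle\mathcal A^*|\le R^2/b_0^2$, and so $\|h_{\mathcal A\triangle\mathcal A^*}\|_1\le2R^2/b_0$. Since $\nabla f(\theta^o)$ vanishes on $\mathcal A^*$, Lemma 2.1 gives
$$\frac12\|h\|_\Sigma^2+\frac{\epsilon^2b_0}2\|h_{(\mathcal A^*)^c}\|_1\le\epsilon^2R^2+\epsilon^2b_0\|h_{\mathcal A\triangle\mathcal A^*}\|_1\le3\epsilon^2R^2 .$$
Therefore $\|h\|_\Sigma\le\sqrt6\,\epsilon R$ and $\|h_{(\mathcal A^*)^c}\|_1/\sqrt s\le6\epsilon R$. Lemma 3.1 again yields $\|h\|_{(s)}\le R/2$. At termination $\|\hat\theta-\theta^o\|\le\sigma/N<b_0$, so $\hat{\mathcal A}=\mathcal A^*$.

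*Communication.* There are $O(\mathcal L)$ calls to $\mathrm{Solve}$, each with $O(1)$ gradient exchanges. In units of $\sigma$, the iterates and local gradients are bounded by $e^{O(\mathcal L)}$, and precision $e^{-O(\mathcal L)}$ suffices. Each coordinate thus takes $O(\mathcal L)$ bits. Outside the event above, the messages are truncated. ∎

### B.2 Proof of Theorem 3.3

We define a stopping time at which some machine's messages become informative about the planted direction. Step 3 shows that this can happen only after many groups have been guessed. Steps 4 and 5 show that few groups are guessed before it happens. Hence neither event occurs.

Put
$$\lambda=\Upsilon^{-26},\qquad\eta=\lambda^{3/2},\qquad\Lambda=\lambda^{-2},\qquad L=\lfloor p/s\rfloor,\qquad B=\lfloor\lambda^{18}ps\rfloor .$$
The hypotheses give $s\ge\lambda^{-20}$ and $p/s\ge\lambda^{-20}$. By scaling we may assume $\sigma^2=N/\Upsilon$, so that $\theta^*=\mathbf 1_{\mathcal A^*}$.

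**Step 1: the instance.** By continuity, choose $\mu'\in(\mu,1)$ and $M'\in(1,M)$ whose threshold $t_*'$ still exceeds $t$. Put $\gamma=(M'-1)/t_*'$.

Take $s$ disjoint groups of $L$ coordinates. Let $J$ be uniform, and let $\mathcal A^*=\{J_1,\dots,J_s\}$. Add a coordinate with index $0$, and put
$$w=u-\sqrt\eta\,e_0 .$$
Given $J$, the machines receive independent matrices $Z_1,\dots,Z_m\sim Q_w$.

Write a row as $(z_0,z)$. Completing the square shows that $z\sim\mathcal N\big(0,\,I-uu^\top/(1+\lambda+\eta)\big)$ and
$$z_0\mid z\sim\mathcal N\Big(\frac{\sqrt\eta\,\langle z,u\rangle}{\lambda+\eta},\ \frac\lambda{\lambda+\eta}\Big).$$
For each row, the machine draws a fresh $\varphi\sim\mathcal N(0,1)$ and forms
$$x=z+\varphi\sqrt{\gamma/s}\,\mathbf 1,\qquad y=\sqrt{s/\eta}\,(\lambda+\eta)z_0+\varphi\sqrt{\gamma s}.$$
Then $y-\langle x,\theta^*\rangle$ is a centered Gaussian variable independent of $x$. Its variance is $s(\lambda^{1/2}+\lambda)\le\sigma^2$. The machine adds independent noise to raise this variance to $\sigma^2$. The resulting data follow the model of the theorem, with $\Sigma^\circ$ as in Lemma A.1 for $(\mu',M')$.

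The diagonal entries of $\Sigma^\circ$ are $1+O(1/s)$. Fix a small $\epsilon'>0$. For large $C_0$, the standard singular value bound for Gaussian matrices and a union bound give
$$|v^\top(\Sigma-\Sigma^\circ)v|\le\epsilon'\,v^\top\Sigma^\circ v$$
for all $\max\{\lceil ts\rceil,2s\}$-sparse $v$, with probability at least $0.99$. Together with Lemma A.1, this proves part 1.

**Step 2: the protocol.** Merging machines and adding observations can only help a protocol. We may therefore assume
$$\lambda^{12}s/2\le n\le\lambda^{12}s,\qquad mn\le2\Upsilon s .$$
The coins and the variables drawn in Step 1 are independent of $(J,Z_1,\dots,Z_m)$, so we fix them. We also let machine 1 write the set $U$ on the board, at a cost of $p$ bits. After padding, we have a deterministic protocol with exactly $B$ bits, whose transcript determines $U$.

Let $\mathcal T_i$ denote the first $i$ bits. The inputs consistent with $\mathcal T_i$ form a product set $\mathcal R_{1,i}\times\dots\times\mathcal R_{m,i}$. At each step, only the factor of the machine that writes changes. Let $\nu_i$ be the posterior law of $J$ given $\mathcal T_i$. A group is *guessed at time $i$* if it is guessed with respect to $\nu_i$.

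Call machine $k$ *exposed at time $i$* if
$$Q_{w+v}(\mathcal R_{k,i})>e^{80\eta n}\,Q_w(\mathcal R_{k,i})\quad\text{for some }v\text{ with }\|v\|\le\sqrt\eta .$$
Let $\tau$ be the first time at which a machine is exposed, and set $\tau=B$ if there is no such time. Given $J$, this is a stopping time. No machine is exposed at time $0$. Hence at most one machine is exposed at time $\tau$.

**Step 3: exposure requires many guessed groups.** We first exclude two events.

(a) Given $J$, the transcripts of probability less than $4^{-B}$ have total probability at most $2^{-B}$. For all other transcripts, and all $k$ and $i$,
$$Q_0(\mathcal R_{k,i})\ge\lambda^nQ_w(\mathcal R_{k,i})\ge\lambda^n4^{-B}\ge e^{-2B}.$$

(b) Given $J$, the ratio $Q_0(\mathcal R_{k,i})/Q_w(\mathcal R_{k,i})$ is a nonnegative martingale in $i$ with mean one. It stays below $e^{\eta n}$ for all $k$ and $i$, except with probability at most $me^{-\eta n}=o(1)$.

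Outside these two events, an exposed machine has $Q_0(\mathcal R_{k,i})\ge e^{-2B}$ and
$$Q_{w+v}(\mathcal R_{k,i})\ge e^{79\eta n}Q_0(\mathcal R_{k,i})\quad\text{for some }\|v\|\le\sqrt\eta.\tag{B.1}$$

Fix $k$, $i$ and a value of $\mathcal T_i$ with $Q_0(\mathcal R_{k,i})\ge e^{-2B}$. Let $\mathcal E$ be the set of $J$ that satisfy (B.1) and have at most $\eta s$ groups guessed at time $i$. Suppose that $\mathcal E$ is nonempty, and choose one $v$ for each $J\in\mathcal E$. Apply Lemma A.2 to the law of $w+v$ under $\nu_i(\cdot\mid\mathcal E)$. Since $\|w+v-u\|\le2\sqrt\eta$, we obtain a subspace $W$ with
$$\nu_i\big(\mathcal E\cap\{\|\Pi_Wu\|>4\sqrt\eta\}\big)\ge\lambda^n\nu_i(\mathcal E).$$
Its dimension is at most $4\lambda^{9/2}p+1\le\eta sL/\Lambda$. Also $\Lambda/L\le\eta$. Lemma A.3 therefore gives
$$\nu_i(\mathcal E)\le2\lambda^{-n}\exp\Big(-\frac{\lambda^3s}{128\Upsilon^2}\Big)\le e^{-\lambda^4s}.$$
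There are at most $p^4\le e^{4\Upsilon}$ pairs $(k,i)$. Summing over them,
$$\mathbb P\big(\text{at some time, a machine is exposed and at most }\eta s\text{ groups are guessed}\big)=o(1).\tag{B.2}$$

**Step 4: until time $\tau$, one variable has little effect on the likelihood.** Let $J'$ be an independent copy of $J$. Let $J^{(g)}$ be $J$ with $J_g$ replaced by $J_g'$. This replacement changes $w$ to $w+d_g$, where
$$d_g=(e_{J_g'}-e_{J_g})/\sqrt s,\qquad\|w+d_g\|=\|w\| .$$
Throughout this step we condition on $(J,J')$. Given the transcript, $Z_k$ then has the law $Q_w$ conditioned on $\mathcal R_{k,i}$. Define
$$\delta_{k,g}(i)=\frac{Q_{w+d_g}(\mathcal R_{k,i})}{Q_w(\mathcal R_{k,i})}-1=\mathbb E\big(e^{V_{k,g}}-1\mid\mathcal T_i\big),$$
where
$$V_{k,g}=A_{k,g}-\frac{\|Z_kd_g\|^2}{2\lambda},\qquad A_{k,g}=-\frac{\langle Z_kw,Z_kd_g\rangle}\lambda .$$
For each $g$, the vector $\delta_g=(\delta_{k,g})_{k\le m}$ is a martingale of the kind in Lemma A.4. We claim that
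$$\frac1s\sum_g\mathbb E\|\delta_g(\tau)\|^8\le C\Upsilon^{12}\lambda^2 .\tag{B.3}$$

*Linearization.* Put $\zeta=n/(\lambda s)\le\lambda^{11}$. The entries of $Z_kw$ have variance at most $\lambda$, and those of $Z_kd_g$ have variance at most $2/s$. Hence $A_{k,g}$ and $V_{k,g}$ are sums of $n$ i.i.d. variables with sub-exponential norm $O((\lambda s)^{-1/2})$ and mean $O((\lambda s)^{-1})$.

For each fixed $q$, it follows that $A_{k,g}$ and $V_{k,g}$ have $L^q$ norm $O(\sqrt\zeta)$, and that $\mathbb Ee^{q|V_{k,g}|}=O(1)$. Their difference has $L^q$ norm $O(\zeta)$. Put $D_{k,g}=\mathbb E(A_{k,g}\mid\mathcal T_\tau)$. The inequality $|e^x-1-x|\le x^2e^{|x|}$ and Jensen's inequality give
$$\mathbb E|\delta_{k,g}(\tau)-D_{k,g}|^8\le C\zeta^8,\qquad\mathbb ED_{k,g}^{16}\le C\zeta^8.\tag{B.4}$$

*A machine that is not exposed.* Let $r=\lceil\lambda^{12}s\rceil$, so that $r\ge n$. Put
$$\Xi_k=\mathbb E\Big(\max_{|\mathcal I|=r,\ \pm}\ \frac s{r^2}\Big\|Z_k\sum_{g\in\mathcal I}\pm d_g\Big\|^2\ \Big|\ \mathcal T_\tau\Big),$$
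where the maximum is over sets of $r$ groups and all choices of signs. It involves at most $(2s)^r$ variables, each stochastically bounded by $2\chi_n^2/r$. Hence $\mathbb E\,\Xi_k^8\le C\Upsilon^8$.

Let $\mathcal I_k$ consist of the $r$ groups with the largest $|D_{k,g}|$, and let $h_k$ be the smallest of these $r$ values. Put
$$\kappa=\frac{\sqrt{\eta\lambda ns}}r,\qquad v=\kappa\sum_{g\in\mathcal I_k}\operatorname{sign}(D_{k,g})\,d_g .$$
Then $\|v\|^2\le2\eta\lambda n/r\le\eta$ and $|\langle w,v\rangle|\le\kappa r/s\le1/4$. The definition of $\ell_w$ therefore gives
$$\log\frac{\ell_{w+v}(Z_k)}{\ell_w(Z_k)}\ge-\frac{\langle Z_kw,Z_kv\rangle}\lambda-\frac{\|Z_kv\|^2}{2\lambda}-\frac{2n\kappa r}s .$$

Let $\mathcal G_k$ be the event that machine $k$ is not exposed at time $\tau$. On $\mathcal G_k$, Jensen's inequality given $\mathcal T_\tau$ yields
$$80\eta n\ge\kappa rh_k-\frac{\kappa^2r^2\,\Xi_k}{2\lambda s}-\frac{2n\kappa r}s .$$
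Hence $h_k\le C\sqrt{\eta\zeta}\,(1+\Xi_k)$ on $\mathcal G_k$.

For $g\notin\mathcal I_k$, we use $|D_{k,g}|\le h_k$. For $g\in\mathcal I_k$, we use the Cauchy–Schwarz inequality and (B.4). This gives
$$\frac1s\sum_g\mathbb E\big(D_{k,g}^8\mathbf 1_{\mathcal G_k}\big)\le C\zeta^4\big(\eta^4\Upsilon^8+\sqrt{r/s}\big)\le C\zeta^4\lambda^6\Upsilon^8.\tag{B.5}$$

*Summing over machines.* At most one machine is exposed at time $\tau$, so
$$\Big(\sum_kD_{k,g}^2\Big)^4\le8m^3\sum_kD_{k,g}^8\mathbf 1_{\mathcal G_k}+8\sum_kD_{k,g}^8 .$$
By (B.4) and (B.5), the left side of (B.3) is at most
$$C\big\{(m\zeta)^4(\lambda^6\Upsilon^8+\zeta^4)+m\zeta^4\big\}.$$
Since $m\zeta\le2\Upsilon/\lambda$ and $\zeta\le\lambda^{11}$, this proves (B.3).

**Step 5: few groups are guessed by time $\tau$.** Define
$$H_g(i)=\frac{\mathbb P(\mathcal T_i\mid J^{(g)})}{\mathbb P(\mathcal T_i\mid J)}=\prod_k\{1+\delta_{k,g}(i)\},$$
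$$F_g(i)=\frac{\mathbb P(\mathcal T_i\mid J_{\le g})}{\mathbb P(\mathcal T_i\mid J_{<g})}=L\,\nu_i(J_g\mid J_{<g}).$$
Here $\mathbb P(\cdot\mid J^{(g)})$ is the law of the transcript when the data are generated from $J^{(g)}$. Let $\tau_g$ be the first time at which $g$ is guessed, that is, at which $F_g>\Lambda$. Set $\tau_g=\infty$ if there is no such time.

Let $\mathbb P^{(g)}$ be the joint law of $(J,J',\mathcal T_B)$ when the data are generated from $J^{(g)}$. Under $\mathbb P^{(g)}$ and given $J_{\le g}$, the transcript has law $\mathbb P(\cdot\mid J_{<g})$. Thus $F_g$ is a nonnegative martingale with mean one under $\mathbb P^{(g)}$, and $\mathbb P^{(g)}(\tau_g\le B)\le1/\Lambda$. Changing measure at time $\tau_g$ gives
$$\mathbb P\big(\tau_g\le B,\ H_g(\tau_g)\ge1/2\big)\le2\,\mathbb P^{(g)}(\tau_g\le B)\le2\lambda^2 .$$

Lemma A.4 and (B.3) now give
$$\frac1s\sum_g\mathbb P(\tau_g\le\tau)\le2\lambda^2+\frac1s\sum_g\mathbb P\Big(\min_{i\le\tau}H_g(i)<\frac12\Big)\le C\Upsilon^{12}\lambda^2 .$$
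By Markov's inequality,
$$\mathbb P(\text{more than }\eta s\text{ groups are guessed at time }\tau)\le C\Upsilon^{12}\lambda^{1/2}=C/\Upsilon=o(1).\tag{B.6}$$

**Step 6: conclusion.** By (B.2) and (B.6), with probability $1-o(1)$ no machine is exposed at time $\tau$ and at most $\eta s$ groups are guessed at that time. On this event $\tau=B$.

Since $U$ is determined by $\mathcal T_B$,
$$\mathbb E\,\#\{g:J_g\in U\text{ and }g\text{ is not guessed at time }B\}\le\frac\Lambda L\,\mathbb E|U|\le200\lambda^{18}s .$$
Hence $|U\cap\mathcal A^*|\le s/100$ with probability $1-o(1)$.

If the protocol outputs $\hat\theta$, let $U$ index its $100s$ largest entries in absolute value. Every other entry has magnitude at most $\|\hat\theta\|/\sqrt{100s}$. When $|U\cap\mathcal A^*|\le s/100$, we therefore have $|\langle\hat\theta,u\rangle|\le\|\hat\theta\|/5$. Consequently,
$$\|\hat\theta-\theta^*\|^2\ge(1-1/25)\,\|\theta^*\|^2 .\qquad∎$$

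### B.3 Proofs of Corollaries 3.4 and 3.5

For Corollary 3.4, the upper bound is Theorem 3.2 with $R_0=p\sigma$, which gives $\mathcal L=O(\log p)$.

For the lower bound, take $\Upsilon=\log^2p$ in Theorem 3.3. The signal then satisfies (A4) and $\|\theta^*\|_{(s)}\le p\sigma$. Moreover, $\|\theta^*\|^2=\sigma^2s\log^2p/N$ exceeds every fixed multiple of the minimax rate. By part 1, a protocol with either guarantee would succeed on the random instance with probability at least $0.99/2$. Part 2 then forces its cost above $ps/\Upsilon^{520}$.

For Corollary 3.5, take $t=2$, $M=2$ and $\mu<1-1/\sqrt2$. Then $t_*=1/\{\mu(2-\mu)\}>2$, so Theorem 3.3 applies. Multiplying the data by $\sqrt{2/(2+\mu)}$ gives $\delta_{2s}\le(2-\mu)/(2+\mu)$. This tends to $(7+4\sqrt2)/17$ as $\mu\uparrow1-1/\sqrt2$. ∎
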